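# Most Compact Representations in Subexponential Time: Vandermonde Frames and Reed–Solomon Codes with Designed Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— We construct Vandermonde frames of $M$ vectors in which a sparsest representation of every signal with rational real and imaginary parts can be computed in subexponential time, with no promise on its sparsity. For each fixed $\delta>0$, there are integer nodes of $M^{O(1/\delta^2)}$ bits for which this takes $2^{M^\delta}$ bit operations, times a polynomial in the input length. With nodes of $2^{O(\log^3M)}$ bits, the factor $2^{M^\delta}$ drops to $2^{O(\log^4M)}$. The same bounds hold over prime fields whose elements have these lengths. This gives Reed–Solomon codes of every rate with subexponential or quasi-polynomial maximum-likelihood decoding, a problem that is NP-hard for arbitrary nodes. The construction is randomized and the decoder is deterministic.

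*Index Terms*— Frames, sparse representations, Reed–Solomon codes, maximum-likelihood decoding

## I. INTRODUCTION

Let $z_1,\dots,z_M$ be distinct non-zero numbers, called nodes, and let $\phi_i=(1,z_i,\dots,z_i^{N-1})$ with $N\le M$. Akçakaya and Tarokh [1] call these vectors a *Vandermonde frame*. They pose the *most compact representation (MCR) problem*: write a given signal $\mathbf r$ using as few of the $\phi_i$ as possible. They solve it by Reed–Solomon decoding when $\epsilon N$ terms suffice and $\epsilon\le 1/2$. They also show that uniqueness fails beyond this point, and suggest list decoding. We ask how far the restriction on $\epsilon$ can be relaxed.

The signal is a syndrome of a generalized Reed–Solomon code of length $M$ and dimension $M-N$, and the MCR problem is maximum-likelihood decoding of that code. The Guruswami–Sudan algorithm [6], applied to complex frames in [13], reaches the Johnson radius. Recent algorithms over prime fields [3], [10] reach $N-\gamma M$ errors in polynomial time for every fixed $\gamma>0$. Maximum-likelihood decoding requires $N-1$ errors. For generic nodes the list is short even there, by a theorem of Brakensiek, Gopi and Makam [4], but that theorem gives no algorithm. Folded Reed–Solomon codes can be decoded in time polynomial in $1/\gamma$ [2]. They are not linear over their alphabet, so they do not yield frames.

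For arbitrary nodes there is an obstruction. Guruswami and Vardy [7] proved that the problem is NP-hard. Their reduction from three-dimensional matching has linear block length. Hence, under the exponential time hypothesis [9], time $2^{o(M)}$ is impossible for arbitrary nodes of polynomial length.

We show that designed nodes escape this obstruction. For any $2\le K\le M$, put $h=\lceil\log M/\log K\rceil$. We construct integer nodes of $M^{O(h^2)}$ bits for which the MCR problem takes $\exp(O(K^4\log^4M))$ bit operations, times a polynomial in the input length. This holds for all $N$ and all signals with entries in $\mathbb Q(i)$ or in a sufficiently large prime field (Theorem 4.5). In particular, nodes of polynomial length allow time $2^{M^\delta}$. We know of no earlier Reed–Solomon codes with rate bounded away from 0 and 1, symbols of polynomial length, and maximum-likelihood decoding in time $2^{o(M)}$. Our nodes are sampled at random, and our results concern exact data only.

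The nodes are built recursively from $K$ clusters. When the clusters shrink to points, the condition on the support becomes a sum of $K$ terms, one for each cluster. To solve this equation, we send one node at a time to infinity. Either the equation becomes simpler, or it reveals whether that node is in the support.

Section II collects facts about Vandermonde frames. Section III solves the equations just described. Section IV constructs the nodes and proves the main theorem, and Section V lists what remains open. Logarithms are to base 2.

## II. REPRESENTATIONS IN VANDERMONDE FRAMES

### A. Supports and Deflation

Fix distinct nodes in a field. We regard a vector $v=(v_0,\dots,v_{a-1})$ of *length* $a\le M$ as the functional $v(x^j)=v_j$ on polynomials of degree less than $a$. Then $\phi_i$ is evaluation at $z_i$.

For a set $T$ of indices, let $P_T=\prod_{i\in T}(x-z_i)$. If $|T|<a$, the *deflation* $D_Tv$ is the vector of length $a-|T|$ with entries $v(x^jP_T)$. This is Forney's modified syndrome [5]. We say that $T$ *annihilates* $v$ if $|T|<a$ and $D_Tv=0$. For $|T|<a$ this happens exactly when $v$ is a combination of the $\phi_i$ with $i\in T$.

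The minimal annihilating sets of $v\neq0$ are its *solutions*, and they form the set $\mathrm{Sol}(v)$. They are the supports of the representations with fewer than $a$ terms. Let $\mu(v)$ be the least size of a solution, or $a$ if there is none. We fix a rule, invariant under scaling of $v$, that selects a smallest solution, and call that solution *preferred*.

The following facts hold because any $a$ of the $\phi_i$ are independent.

- **(F1)** Distinct solutions satisfy $|T|+|T'|>a$. So every solution other than the preferred one has more than $a/2$ elements.
- **(F2)** If $T$ annihilates $v$ and $D_Uv\ne0$, then either $T\setminus U$ annihilates $D_Uv$, or $D_Uv$ has length at most $|T\setminus U|$. So $\mu(D_Uv)\le|T\setminus U|$, and deflation never increases $\mu$.
- **(F3)** If $S\in\mathrm{Sol}(v)$ and $U\subsetneq S$, then $D_Uv\neq0$ and $S\setminus U\in\mathrm{Sol}(D_Uv)$. Also, $S$ is a solution of the vector formed by the first $|S|+1$ entries of $v$.

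### B. The Number of Solutions

We call nodes *generic* if they are distinct and non-zero, and every non-zero $v$ of length $a\le M$ satisfies

$$\sum_{T\in\mathrm{Sol}(v)}(a-|T|)\le a-1.\tag{1}$$

The next lemma is an effective form of the theorem of [4].

*Lemma 2.1:* There is a list of $2^{O(M^2)}$ non-zero integer polynomials in $M$ variables, of degree at most $M^2$, with the following property. Nodes in characteristic zero, indexed by $I\subseteq\{1,\dots,M\}$, are generic if no listed polynomial in the variables indexed by $I$ vanishes at them.

*Proof:* Put $d(T)=a-|T|$. Let $W(T)$ be the space of multiples of $P_T$ of degree less than $a$, which has dimension $d(T)$.

We use the GM-MDS theorem [12, Thm. 1.7], see also [15]. Suppose that the nodes are independent indeterminates, and that sets $T_1,\dots,T_l$ of size less than $a$ satisfy $\sum_{i\in J}d(T_i)\le d(\bigcap_{i\in J}T_i)$ for all non-empty $J$. The theorem states that the sum of the $W(T_i)$ is then direct. It is proved over finite fields, which implies the case of characteristic zero.

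Consider $l\ge2$ pairwise incomparable sets of size less than $a$, with intersection $T_*$. Call the family *critical* if $\sum_i d(T_i)\ge d(T_*)$ and no proper subfamily of two or more sets has this property. For a critical family, put $d'=d(T_*)-\sum_{i\ge2}d(T_i)\le d(T_1)$. Then $d'\ge1$, by minimality if $l\ge3$ and by incomparability if $l=2$.

Enlarge $T_1$ by new indeterminate nodes until $d(T_1)=d'$. No intersection of two or more sets changes. So the theorem applies, with equality for the whole family. Hence $l\le a$, and the original spaces $W(T_i)$ span $W(T_*)$. A non-zero minor of degree at most $M^2$ in the original nodes certifies this. We list one such minor for each $a$ and each critical family, together with all $z_i$ and $z_i-z_j$.

If (1) fails, then $\mathrm{Sol}(v)$ contains a critical family. So $v$ vanishes on $W(T_*)$, which contradicts the minimality of the solutions. $\square$

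### C. Reduction and Descent

Let $v\ne0$ have entries that are rational functions of a variable $s$. Its *reduction* $\bar v$ at $s=\rho$ is obtained by scaling $v$ so that all entries are regular at $\rho$ and one is non-zero there, and then evaluating. Nodes that are regular at $\rho$ are evaluated too.

- **(F4)** If the nodes in $T$ are regular at $\rho$, then $D_T\bar v$ is either zero or the reduction of $D_Tv$. In particular, if $T$ annihilates $v$, then it annihilates $\bar v$.

The counting in the next lemma resembles the pruning argument of [2].

*Lemma 2.2:* Consider two families of nodes with the same indices, the second of them generic. Suppose that for each non-zero $v$ over the first we can compute a non-zero $v'$ of the same length over the second, such that every set annihilating $v$ annihilates $v'$. Then $|\mathrm{Sol}(v)|<a$, and $\mathrm{Sol}(v)$ can be found by solving at most $a$ vectors over the second family.

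*Proof:* Grow a tree from $v$, giving each non-zero vertex $w$ the children $D_Tw$ for $T\in\mathrm{Sol}(w')$. By (1), the lengths of the children sum to less than the length of $w$. So the tree has at most $a$ vertices.

Let $S\in\mathrm{Sol}(v)$, and let $w=D_Uv$ be a vertex with $U\subsetneq S$. Then $S\setminus U$ annihilates $w'$, so it contains a solution of $w'$. Thus $S$ is the union of the sets along a path to a zero vertex. We test each such union directly. $\square$

## III. BLOCK EQUATIONS

From now on $K\ge2$ is a power of two and $M=K^h$. In this section $x_1,\dots,x_m$, with $m\le M$, are generic nodes in a field $L_0$ of characteristic zero. We assume an oracle that computes $\mathrm{Sol}$ for them.

### A. Tagged Nodes

Introduce variables $u_{c,e}$ for $1\le c\le K$ and $1\le e\le2h+1$, called *tags*. *Block* $c$ consists of the $m$ nodes

$$x_j+\sum_e q_j(u_{c,e}),\qquad q_j(u)=\frac{u\prod_{l\le m,\ l\ne j}(u-l)}{u-j}.\tag{2}$$

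Setting a tag to $0$ removes it from (2). Setting it to $k\in\{1,\dots,m\}$ removes it from every node of its block except node $k$, which has a pole.

Our procedure will use up tags one at a time. At any stage, reduction at $0$ in all remaining tags satisfies the hypothesis of Lemma 2.2. So in any block we can compute $\mathrm{Sol}$, and hence $\mu$, with at most $M$ oracle calls.

A *block equation* is a vector $\mathcal E=(\alpha_1,\dots,\alpha_K;\gamma)$ over the field generated by $L_0$ and the remaining tags. Here $\gamma$ is a scalar and the *part* $\alpha_c$ has length $a_c$, with $0\le a_c\le m$ and $\sum_c a_c<M$. An *answer* is a tuple $S=(S_c)$, where $S_c$ consists of $a_c$ indices of block $c$, such that

$$\gamma+\sum_{c}\sum_{j<a_c}\alpha_{c,j}f_{c,j}=0,\qquad P_{S_c}=x^{a_c}+\sum_{j<a_c}f_{c,j}x^j.\tag{3}$$

The answer is *regular on* $c$ if $\alpha_c\ne0$ and $S_c$ contains no solution of $\alpha_c$.

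To deflate $\mathcal E$ by a set $U$ in block $c$, replace $(\alpha_c,\gamma)$ by $D_U(\alpha_c,\gamma)$. This replaces $\alpha_c$ by $D_U\alpha_c$ and adds a linear function of $\alpha_c$ to $\gamma$. Deflations therefore commute, and (F4) applies to equations. If $U\subsetneq S_c$, then removing $U$ from $S$ gives an answer to the deflated equation, and regularity is preserved.

We describe algorithms by *guesses*, each from a list of $M^{O(1)}$ items. If some sequence of at most $G$ guesses gives the desired output, then trying all such sequences costs a factor $M^{O(G)}$.

### B. Testing One Node

Suppose that $S$ is an answer that is regular on every block with a non-zero part. One block is *active*, and we number it 1. Assume that $\alpha_1\ne0$, that $a_1\ge2$, and that some other part is non-zero. Let $u$ be a remaining tag of block 1.

We keep bounds $\Lambda_1$ and $\Lambda_2=\dots=\Lambda_K$, which are powers of $K$, such that $\mu(\alpha_c)\le\Lambda_c$ for all non-zero parts. Put $\lambda_c=\Lambda_c/K$. If $a_1>\Lambda_1$, let $T_0$ be the preferred solution of $\alpha_1$. Otherwise let $T_0=\emptyset$.

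Fix $k\notin T_0$. Reductions are now taken at $u=k$, and for reduced vectors in block 1 we consider only solutions that avoid $k$. A part of a reduced equation in block $c$ is *heavy* if it is non-zero and has $\mu>\lambda_c$. The equation is *tight* if its first part and at least one other part are heavy.

Let $\mathcal E^0=\mathcal E$, and let $\mathcal E^1$ be $\mathcal E$ deflated by $\{k\}$ in block 1. For $b\in\{0,1\}$, start from $U=(\emptyset,\dots,\emptyset)$ and repeat the following steps.

1. Stop if $|U_c|>\lambda_c$ for some $c$, or if $D_U\mathcal E^b=0$.
2. Let $\bar{\mathcal E}$ be the reduction of $D_U\mathcal E^b$. If it is tight, *mark* $(k,b)$ and stop.
3. Take the first non-zero part of $\bar{\mathcal E}$, say in block $c$, and add its preferred solution to $U_c$. Stop instead if there is no such part or solution, or if the solution meets $U_c$.

The successive tuples $U$ form the *chain* of $(k,b)$. The chain does not depend on $S$.

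*Lemma 3.1:* At most one of $(k,0)$ and $(k,1)$ is marked.

*Proof:* Suppose that both are marked, at tuples $U^0$ and $U^1$, and put $V_c=U^0_c\cup U^1_c$. For $c\ne1$, the set added to $U_c$ is always the preferred solution of the reduction of $D_{U_c}\alpha_c$. This does not depend on $b$, so $U_c^0$ and $U_c^1$ are nested. Deflation by $V_c$ is therefore defined for $c\neq1$.

For every $c$ we have $|V_c\setminus U^b_c|\le\lambda_c$, and a heavy part stays non-zero under so small a deflation. By (F4), for both values of $b$, the reduction of $D_V\mathcal E^b$ has a non-zero first part and another non-zero part.

Scale $D_V\mathcal E^0$ so that it is regular and non-zero at $u=k$. Let $w$ consist of its first part followed by its constant. Some entry $w_j$ of the first part is non-zero at $u=k$. Node $k$, which we write $z$, has a pole there. So the entry $w_{j+1}-zw_j$ of $D_V\mathcal E^1$ has a pole, while the parts in the other blocks remain regular. Those parts therefore vanish in the reduction of $D_V\mathcal E^1$, a contradiction. $\square$

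A *gain* is a set $U\subsetneq S_c$, in a block with $\alpha_c\neq0$, such that deflation by $U$ does one of the following:

- it lowers $\lceil\log a_c\rceil$;
- it lowers $\mu(\alpha_c)+\min(a_c,2\Lambda_c)$ by more than $\lambda_c$.

Neither quantity increases under deflation. So while the bounds are fixed, each block admits at most $3K+\log M$ gains.

*Lemma 3.2:* With $O(1)$ guesses we obtain one of the following:

1. the set $S_1$;
2. a gain;
3. a reduced equation that is not tight and whose non-zero parts satisfy $\mu\le\Lambda_c$, together with subsets of the $S_c$ whose removal from $S$ leaves an answer to it that is regular on some block.

*Proof:* For $k\notin T_0$, let $b=1$ if $k\in S_1$, and $b=0$ otherwise. Let $U$ be the last tuple in the chain of $(k,b)$ that is contained in $S$. Let $S'$ be $S$ with $U$ removed, and with $k$ removed from block 1. Below, when $b=1$, a gain in block 1 is understood to include $k$.

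*Case A: $|U_c|>\lambda_c$ for some $c$.* We claim that $U_c$ is a gain. This is clear if $a_c\le2\Lambda_c$. Otherwise $\alpha_c$ has a preferred solution $T_c$ of size $\mu(\alpha_c)\le\Lambda_c$. If $c=1$, this solution is $T_0$, so it avoids $k$.

If $U_c\subseteq T_c$, then $\mu$ drops by at least $|U_c|$, by (F2). If not, let $T$ be the first set added to $U_c$ that is not contained in $T_c$. By (F2) and (F4), the part for which $T$ was chosen also has a solution inside $T_c$. By (F1), deflating that part by $T$ leaves a length less than $\Lambda_c<a_c/2$. This proves the claim.

*Case B: Case A does not hold, and $(k,b)$ is not marked at $U$.* By regularity, $D_U\mathcal E^b\neq0$. Its reduction $\bar{\mathcal E}$ is not tight, and $S'$ is an answer to it. So $\bar{\mathcal E}$ has a non-zero part. Let $c$ be the first such block.

Suppose that $S'$ is regular on $c$. Then we have outcome 3. Indeed, the bounds on $\mu$ follow from (F2) and (F4), where in block 1 we use that either $a_1\le\Lambda_1$ or $k\notin T_0$.

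Otherwise $S'_c$ contains a solution $T$ of that part. It is not the preferred one, since then the chain would continue inside $S$. By (F1), deflation by $U_c\cup T$ more than halves the length, so this set is a gain.

*Case C: neither case occurs for any $k\notin T_0$.* Then the true pair $(k,b)$ is marked for every $k\notin T_0$. By Lemma 3.1,

$$S_1\setminus T_0=\{k\notin T_0:(k,1)\text{ is marked}\}.$$

If this set is all of $S_1$, we have outcome 1. Otherwise deflation by it leaves a length of at most $|T_0|\le\Lambda_1<a_1$. Since $\Lambda_1$ is a power of two, this is a gain.

In all cases it suffices to guess the case, the pair $(k,b)$, a position in its chain, a block and a solution. $\square$

### C. Finding One Block

*Lemma 3.3:* Let $S$ be an answer to a block equation in which no tag has yet been used up, and suppose that $S$ is regular on at least one block. With $O(K^3\log^2M)$ guesses we can find a block $c$ with $a_c\ge1$ and the set $S_c$.

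*Proof:* We work in phases and record all sets removed from $S$, so that they can be restored at the end.

A phase begins with cleaning. In each block that has a non-zero part and on which $S$ is not regular, we guess a solution contained in $S_c$ and deflate by it. This makes that part zero.

If only one non-zero part $\alpha_c$ remains, then regularity gives $S_c\in\mathrm{Sol}((\alpha_c,\gamma))$, and we guess it. Otherwise, if there is no active block with a non-zero part, we activate a block with a non-zero part and set both bounds to $M$. Whenever the active block has length 1, we guess its element and finish.

We then apply Lemma 3.2 repeatedly, deflating by each gain. After $O(K(K+\log M))$ gains, we either finish or reach outcome 3. In the latter case the next phase starts with the reduced equation, and one tag of the active block has been used up.

That equation is not tight. So either its active part is not heavy, or none of its other parts is heavy. If the active part and another part survive the next cleaning, we can therefore divide one of the two bounds by $K$, and it remains at least 1. This can happen at most $2h$ times for one active block, so its $2h+1$ tags suffice.

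A zero part stays zero, so no block is activated twice. There are thus at most $K(2h+1)$ phases, each with $O(K(K+\log M))$ guesses. $\square$

## IV. THE CONSTRUCTION AND ITS DECODER

### A. Test Points

Giving each tag its own variable in the final nodes would make them exponentially long in $K$. We avoid this by using the additive form of (3), together with a test set in the manner of Heintz and Schnorr [8].

Call a polynomial in the tags *admissible* if it is the determinant of a matrix of order at most $M$ in which each entry is a polynomial in the tags of a single block, of degree at most $M^2$ in each tag. Coefficients may be arbitrary complex numbers. All our fields of characteristic zero embed in $\mathbb C$.

*Lemma 4.1:* Let $\mathcal G$ be the grid in which each tag takes integer values from $M+1$ to $M+2M^3(2h+1)$. For some $R=M^{O(h)}$, uniformly random points $\xi^1,\dots,\xi^R\in\mathcal G$ have the following property with probability at least $1-2^{-M}$: no non-zero admissible polynomial vanishes at all of them.

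*Proof:* Pad the matrices to order $M$, and allow each entry to be a sum over the blocks. The determinants then form a family with $P=M^{O(h)}$ parameters. The value at a grid point is a polynomial of degree at most $M$ in these parameters.

By [14], $l$ polynomials of degree at most $d$ in $P$ variables have at most $\binom{ld+P}{P}\le(ld+1)^P$ zero patterns. So at most $(M|\mathcal G|+1)^P$ subsets of $\mathcal G$ occur as zero sets. By the Schwartz–Zippel lemma, the zero set of a non-zero determinant is at most half of $\mathcal G$. Take $R=\lceil P\log(M|\mathcal G|+1)\rceil+M$ and apply the union bound. $\square$

### B. The Nodes

Fix test points as in Lemma 4.1. Also fix integers $g_1,\dots,g_M$ at which no polynomial of Lemma 2.1 vanishes. Random integers of $O(M^2)$ bits have this property with probability at least $1-2^{-M}$.

We define families $X_d$ of $K^d$ nodes in $L_d=\mathbb Q(s_1,\tau_1,\dots,s_d,\tau_d)$, starting from $X_0=(g_1)$. Let $X_{d-1}=(x_1,\dots,x_m)$. Let $w_{c,j}$ be the polynomial of degree less than $R$ with

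$$w_{c,j}(\rho)=\sum_eq_j(\xi^\rho_{c,e}),\qquad\rho=1,\dots,R.$$

Put $y_{c,j}=x_j+w_{c,j}(s_d)$. The node of $X_d$ with index $i=(c-1)m+j$ is

$$z_i=c+\tau_d\,y_{c,j}+\tau_d^2\,(g_i-c-y_{c,j}).\tag{4}$$

At $\tau_d=1$ this equals $g_i$, so $X_d$ is generic by Lemma 2.1. Near $\tau_d=0$ the nodes form $K$ clusters, and we identify cluster $c$ with block $c$. Section III will be applied to the nodes $X_{d-1}$, with $L_{d-1}$ as the base field.

### C. The Decoding Algorithm

*Lemma 4.2:* Let $v\ne0$ be a vector over $L_d$ of length $n+1\le M$, and let $a_1+\dots+a_K=n$ with $0\le a_c\le m$. We can compute a non-zero block equation, with the nodes (2), that is answered by every $S$ with $|S_c|=a_c$ for all $c$ and $v(P_S)=0$.

*Proof:* Write $\tau=\tau_d$ and $Q=\prod_c(x-c)^{a_c}$. Let $f_{c,j}$ be the coefficients of $\prod_{j\in S_c}(x-y_{c,j})$. Expanding $P_S/Q$ in partial fractions and using (4), we get

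$$P_S=Q+\sum_c\sum_{l=1}^{a_c}\tau^l\big(f_{c,a_c-l}+O(\tau)\big)\frac{Q}{(x-c)^l}.$$

The polynomials $Q$ and $Q/(x-c)^l$ form a basis in degree at most $n$. So the vector with entries $\alpha_{c,a_c-l}=\tau^lv(Q/(x-c)^l)$ and $\gamma=v(Q)$ is non-zero. Reduce it at $\tau=0$, and then at $s_d=\rho$. The result is a non-zero vector $\mathcal E_\rho$ over $L_{d-1}$. Each $S$ in the statement satisfies (3) for $\mathcal E_\rho$, with the nodes (2) evaluated at $\xi^\rho$.

Now let the tags be variables, and put $Q_c=\prod_{e,j}(u_{c,e}-j)$. Consider vectors $F$ of length $n+1$ with the following form:

- the last entry lies in $L_{d-1}$;
- each of the $a_c$ entries of block $c$ is $1/Q_c$ times a polynomial over $L_{d-1}$ in the tags of block $c$, of degree at most $M^2$ in each tag.

These vectors form an $L_{d-1}$-space of dimension $M^{O(h)}$. Compute its subspace

$$\mathcal S=\{F:\ \mathcal E_\rho\cdot F(\xi^\rho)=0\text{ for }\rho=1,\dots,R\}.$$

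For each $S$ in the statement, $\mathcal S$ contains the vector formed by the coefficients $f_{c,j}$ in (3), for the nodes (2), followed by 1.

The determinant of any $n+1$ elements of $\mathcal S$ vanishes at every test point. After the denominators are cleared it is admissible, so it is zero by Lemma 4.1. Hence some non-zero vector over $L_{d-1}$ extended by the tags is orthogonal to all of $\mathcal S$. This vector is the required equation. $\square$

*Lemma 4.3:* For the nodes $X_h$, let $v\neq0$ have length at most $M$. Suppose that its entries are integer polynomials whose degrees and coefficient lengths are $M^{O(h^2)}$. Then $\mathrm{Sol}(v)$ can be computed in $\exp(O(K^4\log^4M))$ bit operations.

*Proof:* We reduce the problem for $X_d$ to the problem for $X_{d-1}$. The case $d=0$ is trivial.

Let $S\in\mathrm{Sol}(v)$. Guess the numbers $a_c=|S_c|$ and truncate $v$ to length $|S|+1$, as (F3) permits. While some $a_c$ is positive, compute the equation of Lemma 4.2. Since it is non-zero and has an answer, it has a non-zero part. Let $\alpha_c$ be the first one. Then one of three steps applies.

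1. If $S_c$ contains the preferred solution of $\alpha_c$, deflate $v$ by it.
2. Otherwise, if $S_c$ contains another solution of $\alpha_c$, guess it and deflate $v$ by it. By (F1), this halves $a_c$.
3. Otherwise $S$ is regular on $c$. Use Lemma 3.3 to find the remaining support in one block, and deflate $v$ by it.

By (F3), $v$ stays non-zero until all of $S$ has been removed. Step 2 occurs at most $K\log M$ times, and step 3 at most $K$ times. We guess when they occur, so step 1 needs no guess. In total there are $O(K^4\log^2M)$ guesses. We try all sequences of guesses and test the resulting sets directly.

This takes $\exp(O(K^4\log^3M))$ calls to the solver for $X_{d-1}$. Over the $h\le\log M$ levels, the number of operations on vectors is $\exp(O(K^4\log^4M))$.

It remains to bound the data. We clear denominators throughout and use fraction-free elimination. A vector involves at most $2h$ variables $s_d,\tau_d$, and the $K(2h+1)$ tags of one level. Its degree in each tag is $M^{O(1)}$.

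Within one level, a vector passed to the next level is produced by at most $M$ deflations, $O(Kh)$ reductions, and one application of Lemma 4.2. That lemma takes minors of order $M^{O(h)}$. So each level multiplies a common bound on the degrees and coefficient lengths by $M^{O(h)}$, and this bound stays $M^{O(h^2)}$. Every entry therefore has size $M^{O(h^3+Kh)}$, which is within the stated bound. $\square$

### D. From Polynomials to Numbers

The nodes of $X_h$ are polynomials of degree at most $R$ in each of $2h$ variables. Their coefficients have $M^{O(h)}$ bits, and so does a common denominator. We multiply all nodes by this denominator. This only rescales the coordinates of vectors, so (1) and Lemma 4.3 remain valid.

Let $\mathcal R$ be the lattice of integer polynomials of degree less than $M$ in $x$ and at most $MR$ in each of the $2h$ variables. It has rank $n_0=M^{O(h^2)}$. Every $x^jP_T$ of degree less than $M$ lies in $\mathcal R$. Choose $H$, with $\log H=M^{O(h)}$, that bounds the Euclidean norms of these polynomials. Put

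$$B=\lceil (2^{n_0}n_0H)^M\rceil,\qquad\Theta=2B+1,\qquad\Delta=M^2R+1.$$

Substitute $\Theta^{\Delta^{l-1}}$ for the $l$-th of the $2h$ variables, and denote this substitution by a star. Let $G$ be a non-zero integer polynomial in these variables, of degree less than $\Delta$ in each, whose coefficients have absolute sum at most $B$. Distinct monomials become distinct powers of $\Theta$, and the highest one dominates. Hence

$$0<|G^*|<p_0:=B\,\Theta^{\Delta^{2h}},\qquad\log p_0=M^{O(h^2)}.\tag{5}$$

Our final nodes are the integers $z_i^*$. By (5) they are distinct and non-zero, and they remain so modulo any prime $p>p_0$.

*Lemma 4.4:* Let $v\ne0$ have length $a\le M$ and entries in $\mathbb Q(i)$, or in $\mathbb F_p$ with $p>p_0$. In time polynomial in $M^{h^2}$ and the bit length of $v$, we can compute a vector $v'\ne0$ as in Lemma 4.3 with the following property. Every set that annihilates $v$ for the nodes $z_i^*$ annihilates $v'$ for the nodes $z_i$.

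*Proof:* Compute a basis of the lattice

$$\{G\in\mathcal R:\ \deg_xG<a,\ v(G^*)=0\}.$$

The LLL algorithm [11] gives, in polynomial time, a basis $b_1,b_2,\dots$ whose Gram–Schmidt vectors $\tilde b_l$ satisfy $\|b_j\|^2\le2^{l-1}\|\tilde b_l\|^2$ for $j\le l$. Let $l$ be the last index with $\|\tilde b_l\|\le H$, or 0 if there is none. Every lattice vector of norm at most $H$ lies in the span of $b_1,\dots,b_l$. These basis vectors have norm at most $2^{n_0}H$.

Regard each $b_j$ as the vector of its $a$ coefficients with respect to $x$. Let $G$ be the determinant of any $a$ of the vectors $b_1,\dots,b_l$. It satisfies the degree and coefficient bounds needed for (5). But $G^*$ is zero in the field of $v$, because $v\ne0$ vanishes on the starred vectors. So $G=0$.

Hence a non-zero vector $v'$, whose entries are minors up to sign, vanishes on $b_1,\dots,b_l$. If $T$ annihilates $v$, then each $x^jP_T$ of degree less than $a$ is a lattice vector of norm at most $H$. So $T$ annihilates $v'$. $\square$

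We can now state the main result.

*Theorem 4.5:* There is an absolute constant $C$ with the following property. Let $2\le K\le M$ be arbitrary integers and let $h=\lceil\log M/\log K\rceil$. There are distinct non-zero integer nodes $z_1,\dots,z_M$, of at most $M^{Ch^2}$ bits, and a deterministic decoder such that the following hold for every $N\le M$.

- Every non-zero $\mathbf r\in\mathbb Q(i)^N$ has at most $N-1$ representations with fewer than $N$ terms. The decoder lists them all and solves the MCR problem in
$$\exp(CK^4\log^4M)\,\ell^{\,C}$$
bit operations, where $\ell$ is the bit length of the input.
- The same is true over $\mathbb F_p$, for every prime $p$ of more than $M^{Ch^2}$ bits. In particular, the Reed–Solomon code of length $M$ and dimension $M-N$ with these evaluation points has maximum-likelihood decoding within the same bound.

The nodes and the auxiliary data of the decoder can be sampled in time $M^{O(h^2)}$, with success probability at least $1-2^{1-M}$.

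*Proof:* Round $K$ down to a power of two, and round $M$ up to a power of the new $K$. This changes only the constants. Use the first $M$ of the nodes $z_i^*$, and discard solutions that involve the others.

Lemma 4.4 supplies the hypothesis of Lemma 2.2, with $X_h$ as the generic family. Lemma 4.3 solves the resulting vectors. This yields $\mathrm{Sol}(\mathbf r)$, which has at most $N-1$ members. The coefficients of each representation follow from a Vandermonde system. If $\mathrm{Sol}(\mathbf r)$ is empty, then any $N$ frame vectors give a most compact representation.

The code $\{\mathbf d:\sum_i d_i\phi_i=0\}$ becomes the Reed–Solomon code after its coordinates are multiplied by suitable non-zero constants. A most compact representation of the syndrome of a received word is an error vector of least weight.

The only random choices in the construction are the test points and the integers $g_i$. $\square$

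*Corollary 4.6:* For signals over $\mathbb Q(i)$, and for Reed–Solomon codes of every rate over prime fields whose elements have the stated length, each of the following is achievable:

- nodes of $M^{O(1/\delta^2)}$ bits and time $2^{M^\delta}\ell^{O(1)}$, for any fixed $0<\delta\le1$ and all large $M$;
- nodes of $2^{O(\log^3M)}$ bits and time $2^{O(\log^4M)}\ell^{O(1)}$.

*Proof:* Take $K=\lceil M^{\delta/5}\rceil$ and $K=2$, respectively. $\square$

## V. CONCLUSION

For suitably designed Vandermonde frames, the MCR problem can be solved for every signal over $\mathbb Q(i)$ without the restriction $\epsilon\le1/2$ of [1]. The time is subexponential with nodes of polynomial length, and quasi-polynomial with nodes of quasi-polynomial length. The same holds for maximum-likelihood decoding of the corresponding Reed–Solomon codes over large prime fields.

We have not obtained polynomial time and polynomial length together. We also do not know how to choose the integers $g_i$ and the test points deterministically within these bounds. Finally, the decoder relies on exact arithmetic, and we make no claim about noisy signals.
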